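\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,graphicx,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}{\mathbf}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf The Price of Not Knowing the Spectral Gap in Bias-Corrected Decentralized Momentum SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-convex guarantee of Hu, Chen, Liu and Mao for Exact-Diffusion with Momentum (EDM) depends on the spectral gap $\delta$ of the network through a factor $N(\delta)=1/\delta$. Accelerated methods reduce this factor to $\delta^{-1/2}$, but their coefficients are computed from $\delta$. We determine which factors are possible without that knowledge, among linear gossip algorithms whose network average follows momentum SGD. For fixed recursions with any finite number of buffers and messages, the step-size range, the noise term and the heterogeneity term of EDM are all optimal. For general algorithms, a factor $N$ with $\sqrt\delta N(\delta)$ non-increasing is attainable if and only if
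\[\int_0^1\frac{\mathrm d\delta}{\delta^{3/2}N(\delta)}<\infty .\]
Thus $\delta^{-1/2}\log^{1+\epsilon}(e/\delta)$ is attainable and $\delta^{-1/2}\log(e/\delta)$ is not. The lower bound allows time-varying coefficients, unlimited memory and any constant number of messages per iteration. The upper bound is attained by a variant of EDM with one message per iteration and logarithmically many buffers.
\end{abstract}

\section{Introduction}
In decentralized stochastic optimization, $n$ agents on a network jointly solve
\[\min_{\mb x\in\R^d} f(\mb x)=\frac1n\sum_{i=1}^n f_i(\mb x),\qquad f_i(\mb x)=\E_{\bm\xi_i}F_i(\mb x,\bm\xi_i).\]
They communicate by multiplying with a gossip matrix $\mb W$, whose spectral gap $\delta$ is small when the network is poorly connected.

Exact-diffusion, or D$^2$ \citep{yuan2019,tang2018}, removes the bias caused by heterogeneous data with one message per iteration. \citet{alghunaim2022} analyzed it together with gradient tracking (DSGT). \citet{hu2025} added momentum and proved that the resulting algorithm, EDM, has error
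\begin{equation}\label{eq:edm}
\mathcal O\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\frac{\alpha^2L^2\sigma^2}{\delta}+\frac{\alpha^2L^2\zeta_0^2}{\delta^2T}\right)\qquad\text{for }\alpha L=\mathcal O(\delta).
\end{equation}
Here $\alpha$ is the step size, $L$ the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\zeta_0^2$ the initial heterogeneity. The update of EDM does not involve $\delta$. With $\alpha L=\sqrt{n/T}$ the same program eventually achieves linear speedup on every network, and \eqref{eq:edm} says how soon.

Better exponents are known when $\delta$ is supplied to the algorithm. The DSMT method of \citet{huang2024} obtains them by loopless Chebyshev acceleration (LCA) \citep{song2024}, and its authors note that it needs this extra information. The methods of \citet{lu2021} and \citet{yuan2022} use inner loops of accelerated gossip and large batches. For averaging a single vector, \citet{berthier2020} accelerate without the gap by using time-dependent coefficients. In momentum SGD, however, a new vector arrives at every iteration, and vectors of all ages must share the same messages.

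Existing lower bounds do not measure the value of knowing $\delta$. Those of \citet{scaman2017}, \citet{lu2021} and \citet{yuan2022} count rounds and apply equally to algorithms that know the network. Those of \citet{pu2022} and \citet{alghunaim2026} each concern one algorithm. The closest result in spirit is the centralized one of \citet{arjevani2016}, who showed that oblivious methods cannot attain the accelerated rate without the strong convexity parameter. We therefore ask how far \eqref{eq:edm} can be improved by an algorithm that, like EDM, follows momentum SGD on average and is not tuned to the network.

\begin{table}[ht]
\caption{\footnotesize Network dependence in the non-convex case, up to constants and higher-order terms. The last two columns are the coefficients of $\alpha^2L^2\sigma^2$ and $\alpha^2L^2\zeta_0^2/T$. The momentum $\beta$ is constant, except that $1-\beta\asymp\sqrt\delta$ for DSMT. The function $g\ge1$ is non-increasing, and $I_g=\int_0^1\mathrm d\delta/(\delta g(\delta))$.}
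\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{llccccc}
\toprule
Method & Work & Tuned to $\delta$ & Messages & Bound of $\alpha L$ & Noise & Heterogeneity\\
\midrule
DSGT & \citet{alghunaim2022} & no & 2 & $\delta$ & $\delta^{-1}$ & $\delta^{-3}$\\
EDM & \citet{hu2025} & no & 1 & $\delta$ & $\delta^{-1}$ & $\delta^{-2}$\\
DSMT & \citet{huang2024} & yes & 2 & $\delta^{1/2}$ & $\delta^{-1/2}$ & $\delta^{-3/2}$\\
\midrule
LEDM, tuned & Theorem \ref{thm:upper} & yes & 1 & $\delta^{1/2}$ & $\delta^{-1/2}$ & $\delta^{-3/2}$\\
LEDM, if $I_g<\infty$ & Corollary \ref{cor:upper} & no & 1 & $\delta^{1/2}/g$ & $g\,\delta^{-1/2}$ & $g\,\delta^{-3/2}$\\
\midrule
Any untuned method & Theorem \ref{thm:untuned} & no & $\mathcal O(1)$ & \multicolumn{3}{c}{the preceding row is impossible if $I_g=\infty$}\\
Any fixed recursion & Theorem \ref{thm:fixed} & no & $\mathcal O(1)$ & $\mathcal O(\delta)$ & $\Omega(\delta^{-1})$ & $\Omega(\delta^{-2})$\\
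\bottomrule
\end{tabular}}
\label{tab:1}
\end{table}

Our contributions, shown in Table \ref{tab:1}, are the following.
\begin{enumerate}
\item We prove that the network factor of an untuned algorithm must satisfy an integral test. The test resembles Kraft's inequality: every possible scale of $\delta$ uses a share of the messages, and these shares must be summable. The proof counts messages rather than rounds.
\item We propose Leaky EDM (LEDM), which attains every factor that passes the test. It improves all three network exponents of \eqref{eq:edm} by $1/2$, up to logarithms. Its transient time matches the $\mathcal O(n^{5/3}/\delta)$ of DSMT up to logarithms, without knowledge of $\delta$ and with half as many messages.
\item We prove that no fixed finite recursion improves any of the three exponents. Hence EDM is optimal among algorithms of its own kind, including those with additional tracking variables, momentum buffers or gossip steps.
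\end{enumerate}

Section 2 states the assumptions and defines the class of algorithms. Section 3 introduces LEDM, Section 4 analyzes it, and Section 5 gives the lower bounds. The proofs are in the Appendix.

\section{Preliminaries}
\subsection{Notations}
The rows of $\mb X^{(t)}\in\R^{n\times d}$ are the iterates $\mb x_i^{(t)}$, which all start from $\mb x^{(0)}$. The rows of $\nabla\mb f(\mb X^{(t)})$ and $\mb G^{(t)}$ are the exact and stochastic local gradients. A bar denotes an average over agents, and $\bm\Pi=\mb I-\frac1n\mb 1\mb 1^\top$. We put
\[\Delta=f(\mb x^{(0)})-\inf f,\qquad \zeta_0^2=\frac1n\|\bm\Pi\nabla\mb f(\mb X^{(0)})\|_\F^2,\qquad \mb v^{(t)}=\frac1n\sum_{i=1}^n\nabla f_i(\mb x_i^{(t)}).\]
The error $\Err$ stands for either of
\[\Err^{\rm avg}=\frac1T\sum_{t=1}^T\E\left(\|\nabla f(\bar{\mb x}^{(t)})\|^2+\|\mb v^{(t)}\|^2\right),\qquad
\Err^{\rm loc}=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\E\|\nabla f(\mb x_i^{(t)})\|^2 .\]
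The first is the criterion of \citet{hu2025}, up to a constant weight and a shift of the index. Every theorem below holds for both. The letters $c$ and $C$ without subscripts denote positive absolute constants.

\subsection{Assumptions}
We use the assumptions of \citet{hu2025} for the non-convex case.
\begin{assumption}\label{a:W}
$\mb W$ is symmetric, doubly stochastic and positive definite, $n\ge2$, and $\lambda=\|\mb W-\frac1n\mb1\mb1^\top\|_{\rm op}<1$. We write $\delta=1-\lambda$.
\end{assumption}
\begin{assumption}\label{a:f}
Every $f_i$ is $L$-smooth and bounded from below.
\end{assumption}
\begin{assumption}\label{a:noise}
Given the past, the rows of $\mb G^{(t)}-\nabla\mb f(\mb X^{(t)})$ are independent, have mean zero, and have second moment at most $\sigma^2$.
\end{assumption}

\subsection{Algorithms and Network Factors}
\begin{definition}
A \emph{linear gossip algorithm} keeps a list of $n\times d$ matrices, initially empty, and executes a predetermined sequence of instructions. Each instruction forms a linear combination $\mb Z$ of the list, with predetermined scalar coefficients, and is of one of two types.
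\begin{itemize}
\item A \emph{message} appends $\mb W\mb Z$ to the list.
\item The $t$-th \emph{query}, $t=0,1,\dots$, sets $\mb X^{(t)}=\mb 1\mb x^{(0)\top}+\mb Z$ and appends $\alpha\mb G^{(t)}$.
\end{itemize}
It uses $K\ge1$ messages per iteration if at most $KT$ messages precede $\mb X^{(T)}$.
\end{definition}
For such an algorithm there are polynomials $p_{t,s}$ with
\begin{equation}\label{eq:p}
\mb X^{(t)}=\mb X^{(0)}-\alpha\sum_{s<t}p_{t,s}(\mb W)\,\mb G^{(s)} .
\end{equation}
We call the algorithm \emph{faithful} if $p_{t,s}(1)=1-\beta^{t-s}$. This says that its average is momentum SGD:
\begin{equation}\label{eq:faithful}
\bar{\mb m}^{(t)}=\beta\bar{\mb m}^{(t-1)}+(1-\beta)\bar{\mb g}^{(t)},\qquad \bar{\mb x}^{(t+1)}=\bar{\mb x}^{(t)}-\alpha\bar{\mb m}^{(t)},\qquad\bar{\mb m}^{(-1)}=\mb 0 .
\end{equation}
The momentum $\beta\in[0,1)$ is either a constant or a function of $\alpha L$ such that $1-\beta\ge4\alpha L$ for all small $\alpha L$.

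An \emph{untuned method} specifies a linear gossip algorithm for each $(\alpha,L,\sigma,n,d,T)$, with no dependence on $\mb W$. A \emph{fixed recursion} is the special case of finitely many buffers, initially zero, with
\[\mb Z_j^{(t+1)}=\sum_l A_{jl}(\mb W)\mb Z_l^{(t)}+B_j(\mb W)\,\alpha\mb G^{(t)},\qquad \mb X^{(t)}=\mb X^{(0)}+\mb Z_1^{(t)},\]
where $\beta$ and the real polynomials $A_{jl},B_j$ are fixed once and for all.

\begin{remark}
Decentralized momentum SGD \citep{yu2019}, exact-diffusion, EDM and DSGT are faithful fixed recursions. They remain so if each gossip step is repeated a constant number of times.
\end{remark}

\begin{definition}
A \emph{network factor} is a function $N:(0,1]\to[1,\infty)$ such that $g(\delta)=\sqrt\delta N(\delta)$ is non-increasing. A method \emph{attains} $N$ if there is a constant $C_N\ge1$ such that
\begin{equation}\label{eq:attain}
\Err\le C_N\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\alpha^2L^2N(\delta)\left(\theta(\delta)\sigma^2+\frac{\zeta_0^2}{\delta T}\right)\right),\qquad
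\theta(\delta)=\min\left\{1,\frac{(1-\beta)^2}{\delta}\right\},
\end{equation}
whenever Assumptions \ref{a:W}--\ref{a:noise} hold and $\alpha L\le\min\{1/(C_NN(\delta)),(1-\beta)/4\}$.
\end{definition}
\begin{remark}
For constant $\beta$ the term $\theta$ is of order one, and \eqref{eq:edm} is the case $N=1/\delta$. We keep $\theta$ so that the upper and lower bounds also match when $\beta\to1$ as $\alpha\to0$.
\end{remark}

\section{Proposed Method}
\subsection{Drawbacks of the Exact-Diffusion Correction}
With momentum matrix $\mb M^{(t)}$, EDM satisfies
\begin{equation}\label{eq:edmrec}
\mb X^{(t+2)}=\mb W\left(2\mb X^{(t+1)}-\mb X^{(t)}-\alpha\mb M^{(t+1)}+\alpha\mb M^{(t)}\right).
\end{equation}
An eigenvalue $\nu$ of $\mb W$ contributes the characteristic polynomial $z^2-2\nu z+\nu$. For $\nu=1-\delta$, its roots have argument about $\pm\sqrt\delta$ and modulus about $1-\delta/2$. Disagreement therefore oscillates on the accelerated time scale $\delta^{-1/2}$, but it takes time $\delta^{-1}$ to decay.

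\begin{remark}
\citet{hu2025} suggest that LCA can benefit algorithms other than DSGT. Direct substitution into \eqref{eq:edmrec} is unstable on every network. LCA replaces $\mb W$ by $\left(\begin{smallmatrix}(1+\eta)\mb W&-\eta\mb I\\ \mb I&\mb 0\end{smallmatrix}\right)$ with $\eta=1/(1+\sqrt{1-\lambda^2})$. Since $(1+\eta)^2\lambda^2<4\eta$, each eigenvalue $\ell\le\lambda$ of $\mb W$ produces a non-real $\nu$ with $|\nu|^2=\eta$ and $|1-\nu|^2=(1+\eta)(1-\ell)$. By the Schur--Cohn test, both roots of $z^2-2\nu z+\nu$ can lie in the closed unit disc only if $2|\nu||1-\nu|\le1-|\nu|^2$. This reads $4(1+\eta)(1-\ell)\le\eta(1-\lambda^2)$, which is false.
\end{remark}

\subsection{From EDM to the Proposed Method}
The correction of EDM is the sum of all past gossip displacements. Letting a fraction $w$ of this sum leak at rate $\sqrt\delta$ damps the oscillation at a rate of order $w\sqrt\delta$. Since $\delta$ is unknown, we give one fraction to each dyadic rate, and we keep at least half of the correction without leakage so that the bias is still removed. Let
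\[b_0=1,\quad b_j=1-2^{-j},\quad w_j\ge0\quad(1\le j\le J),\qquad w_0=1-\sum_{j=1}^Jw_j\ge\frac12 ,\]
and put $w_j=0$ for $j>J$. Algorithm \ref{alg} states the method in matrix form. For $J=0$ it is EDM.

\begin{algorithm}[ht]
\caption{Leaky Exact-Diffusion with Momentum (LEDM)}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $\mb X^{(0)}=\mb 1\mb x^{(0)\top}$ and $\mb M^{(-1)}=\mb Y_0^{(0)}=\dots=\mb Y_J^{(0)}=\mb 0$.
\For{$t=0,\dots,T-1$}
\State Momentum: $\mb M^{(t)}=\beta\mb M^{(t-1)}+(1-\beta)\mb G^{(t)}$;
\State Adapt and correct: $\bm\Phi^{(t+1)}=\mb X^{(t)}-\alpha\mb M^{(t)}-\sum_{j=0}^Jw_jb_j\mb Y_j^{(t)}$;
\State Combine: $\mb X^{(t+1)}=\mb W\bm\Phi^{(t+1)}$;
\State Leak: $\mb Y_j^{(t+1)}=b_j\mb Y_j^{(t)}+\bm\Phi^{(t+1)}-\mb X^{(t+1)}$ for $0\le j\le J$;
\EndFor
\end{algorithmic}
\end{algorithm}

Because the weights sum to one, the iterates satisfy
\begin{equation}\label{eq:ledm}
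\mb X^{(t+1)}=\mb X^{(t)}-\alpha\mb M^{(t)}-\sum_{j}w_j\mb Y_j^{(t+1)},\qquad \mb Y_j^{(t+1)}=b_j\mb Y_j^{(t)}+(\mb W^{-1}-\mb I)\mb X^{(t+1)}.
\end{equation}
Each $\mb Y_j^{(t)}$ has average zero, so LEDM is faithful.

Combining several relaxation rates is an established idea. It models wave attenuation in viscoelastic media \citep{liu1976}, and it appears in centralized optimization as aggregated momentum \citep{lucas2019} and in the long-memory methods of \citet{yarotsky2025}. Here it is applied to the bias correction.

\section{Convergence Analysis}
\subsection{Transfer Functions and Consensus Inequality}
The behavior of LEDM on a given network is governed by the damping time
\[\tau=\min\left\{\frac{1}{w_{j(\delta)}\sqrt\delta},\ \frac2\delta\right\}\ge\frac{2}{\sqrt\delta},\qquad j(\delta)=\lceil\log_4(1/\delta)\rceil .\]
We work in the frequency domain, as \citet{zhang2024} do for deterministic problems. Below, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum and root-mean-square norms on the circle $|q|=1$.

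\begin{lemma}\label{lem:freq}
For $\gamma\ge\delta$, let $Z(q)=1-q+\gamma\sum_{j=0}^Jw_j/(1-b_jq)$, $H=1/Z$ and $H_1=H/(1-q)$. Then $H$ and $H_1$ have no poles in $|q|\le1$, and
\[\|H\|_\infty\le C\tau,\qquad\|H\|_2^2\le C\tau,\qquad\|H_1\|_\infty\le C\tau/\sqrt\delta,\qquad\|H_1\|_2^2\le C\tau/\delta .\]
\end{lemma}

\begin{lemma}\label{lem:cons}
Under Assumptions \ref{a:W}--\ref{a:noise}, if $\alpha L\le c/\tau$, then LEDM satisfies
\[\frac{L^2}n\sum_{t=0}^T\E\|\bm\Pi\mb X^{(t)}\|_\F^2\le\frac18\sum_{t=0}^T\E\|\mb v^{(t)}\|^2+\frac{\alpha L\sigma^2T}{n}+C\alpha^2L^2\tau\left(\theta(\delta)\sigma^2T+\frac{\zeta_0^2}\delta\right).\]
\end{lemma}

\subsection{Non-Convex Upper Bound}
\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:W}--\ref{a:noise}, if $\alpha L\le\min\{c/\tau,(1-\beta)/4\}$, then LEDM satisfies
\[\Err\le C\left(\frac{\Delta}{\alpha T}+\frac{\alpha L\sigma^2}{n}+\alpha^2L^2\tau\left(\theta(\delta)\sigma^2+\frac{\zeta_0^2}{\delta T}\right)\right).\]
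\end{theorem}
With $J=0$ we recover \eqref{eq:edm}. If $\delta$ is known, the single leaky buffer $w_{j(\delta)}=1/2$ attains $N=\delta^{-1/2}$. If it is unknown, the weight has to be spread over the scales.

\begin{corollary}\label{cor:upper}
Let $N=g/\sqrt\delta$ be a network factor with
\begin{equation}\label{eq:test}
\int_0^1\frac{\mathrm d\delta}{\delta^{3/2}N(\delta)}<\infty .
\end{equation}
Then $\Sigma=\sum_{j\ge1}1/g(4^{1-j})$ is finite. LEDM with $J=\lceil\log_2(1/(\alpha L))\rceil$ and $w_j=1/(2\Sigma g(4^{1-j}))$ for $1\le j\le J$ is a faithful untuned method that attains $N$ with one message per iteration.
\end{corollary}

\begin{remark}
Treat $L,\Delta,\sigma,\zeta_0$ as constants. Take $g=\log^2(e/\delta)$, $\alpha L=\sqrt{n/T}$ and $\beta=1-4\alpha L$, so that no parameter depends on $\mb W$. The last term of \eqref{eq:attain} is then $\mathcal O(n^2g\,\delta^{-3/2}T^{-2})$. Hence $\Err=\mathcal O(1/\sqrt{nT})$ once
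\[T\gtrsim\frac{n^{5/3}\log^{4/3}(e/\delta)+n\log^4(e/\delta)}{\delta}.\]
The corresponding transient time is $n^3/\delta^2$ for \eqref{eq:edm}, and $n^{5/3}/\delta$ for DSMT, which is tuned to $\delta$.
\end{remark}

\section{Lower Bounds}
All hard instances have $d=1$, $x^{(0)}=0$ and $\mb W=\mb W_\delta:=\mb I-\delta\bm\Pi$ with $0<\delta<1$. This matrix satisfies Assumption \ref{a:W} with gap $\delta$.

\subsection{Auxiliary Lemmas}
Let $\mb P(\ell)$ be the $T\times T$ matrix of the polynomials $p_{t,s}(\ell)$ in \eqref{eq:p}, where $1\le t\le T$, $0\le s<T$, and $p_{t,s}=0$ for $s\ge t$. The first lemma shows that a small optimization error forces $\mb P$ to be small.

\begin{lemma}\label{lem:reduce}
For all $T$ and $B>0$ there is $\alpha_0(T,B)>0$ with the following property. Run a faithful linear gossip algorithm with $\alpha\le\alpha_0$ on $\mb W_\delta$, with $F_i(x,\xi)=\frac12(x_+)^2+\xi x$ and independent standard Gaussian $\xi$. Thus $L=\sigma=1$ and $\Delta=\zeta_0=0$. If $\Err\le\alpha^2B$, then
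\[\frac1T\|\mb P(1-\delta)\|_\F^2\le\frac{128\,\Err}{\alpha^2}+2(1-\beta)^2 .\]
\end{lemma}

We next use the number of messages. Project the algorithm on an eigenvector of $\mb W$ with eigenvalue $\ell$. Let $\mb u$ collect the inputs $-\alpha\mb G^{(s)}$, let $y_1,\dots,y_M$ be the quantities sent, and let $\mb x$ collect the displacements $\mb X^{(t)}-\mb X^{(0)}$. Each $y_k$ is a fixed linear combination of $\mb u$ and $\ell y_1,\dots,\ell y_{k-1}$. Each entry of $\mb x$ is a fixed linear combination of $\mb u$ and $\ell\mb y$. So the stacked vector $\mb s=(\mb y,\mb x)$ satisfies $\mb s=\ell\mb A\mb s+\mb F\mb u$ with $\mb A$ strictly lower triangular. Consequently
\begin{equation}\label{eq:real}
\mb P(\ell)=\mb C(\mb I-\ell\mb A)^{-1}\mb F,\qquad \mb A\in\R^{D\times D}\text{ nilpotent},\qquad D=M+T\le2KT .
\end{equation}
Substitute $\ell=\cos^2(\vartheta/2)$. The columns of $\mb P$ then lie in the space
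\[\mathcal K=\left\{\vartheta\mapsto\mb C(\mb I-\cos^2(\vartheta/2)\mb A)^{-1}\mb s:\ \mb s\in\R^D\right\},\qquad\|\mb p\|_{\mathcal K}^2=\frac1\pi\int_0^\pi\|\mb p(\vartheta)\|^2\mathrm d\vartheta .\]
One function in $\mathcal K$ can be sharply concentrated near a point. The next lemma limits how many can be concentrated at once. It is a finite-dimensional form of the reproducing kernel formula for shift-invariant spaces \citep{nikolski1986}, and we prove it directly.

\begin{lemma}\label{lem:trace}
For every $\vartheta$, the quadratic form $\mb p\mapsto\|\mb p(\vartheta)\|^2$ on $\mathcal K$ has trace at most $9D$.
\end{lemma}

Let $\mb S$ be the $T\times T$ lower shift matrix. For a faithful algorithm,
\begin{equation}\label{eq:P1}
\mb P(1)^{-1}=(\mb I-\mb S)+\frac\beta{1-\beta}(\mb I-\mb S)^2+a\mb S
\end{equation}
holds with $a=0$. The term $a\mb S$ is included for Remark \ref{rem:long}. Put $\kappa=18K$ and $\epsilon_r=\exp(-2^r)$, and let $r_0$ be the least integer with $\epsilon_{r_0}\le1/(\pi\kappa)$. The following lemma shows that different scales of $\delta$ use disjoint parts of the trace.

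\begin{lemma}\label{lem:scales}
Let $r_1\ge r_0$ and $T\ge1/\epsilon_{r_1}$. Let $\mb P$ satisfy \eqref{eq:real} and \eqref{eq:P1} with $0\le a\le\epsilon_{r_1}$, and let $N=g/\sqrt\delta$ be a network factor. If $\|\mb P(1-\delta)\|_\F^2\le C_0T\theta(\delta)N(\delta)$ for all $\delta\in[\epsilon_{r_1}^4,1)$, then
\[\sum_{r=r_0}^{r_1}\frac{2^r}{g(\epsilon_r^4)}\le C\,C_0K^3 .\]
\end{lemma}

\subsection{Untuned Methods}
\begin{theorem}\label{thm:untuned}
Fix any $K\ge1$. A network factor $N$ is attained by a faithful untuned method with $K$ messages per iteration if and only if \eqref{eq:test} holds.
\end{theorem}
In particular, no such method attains the tuned factor $\delta^{-1/2}$, or even $\delta^{-1/2}\log(e/\delta)$. A second message per iteration, as in gradient tracking, does not enlarge the set of attainable factors.

\begin{remark}\label{rem:long}
For $\Err^{\rm loc}$, necessity persists if \eqref{eq:attain} is required only for $T\ge T_0(\alpha,L,\sigma,n)$. Take $F_i(x,\xi)=\frac12x^2+\xi x$. The gradient is the iterate plus noise, so the map from the scaled noise $-\alpha\xi$ to the iterates again has the form \eqref{eq:real}. It satisfies \eqref{eq:P1} with $a=\alpha$, and $\Err^{\rm loc}\ge\alpha^2\|\mb P(1-\delta)\|_\F^2/(2T)$. This replaces Lemma \ref{lem:reduce} and allows $T$ to be chosen last.
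\end{remark}

\subsection{Fixed Recursions}
The number of buffers in Corollary \ref{cor:upper} grows as $\alpha\to0$. A fixed recursion gives no improvement over EDM in any of the three terms, even at the expense of the other two.

\begin{theorem}\label{thm:fixed}
Let $N_1,N_2,N_3:(0,1)\to(0,\infty)$ be arbitrary and $C_1>0$. Suppose that a faithful fixed recursion satisfies
\begin{equation}\label{eq:three}
\Err\le C_1\left(\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}n\right)+\alpha^2L^2\left(N_2(\delta)\sigma^2+\frac{N_3(\delta)\zeta_0^2}{T}\right)
\end{equation}
whenever Assumptions \ref{a:W}--\ref{a:noise} hold and $\alpha L\le1/N_1(\delta)$. Then there is $c_1>0$, depending on the recursion, such that for all sufficiently small $\delta$,
\[N_1(\delta)\ge\frac{c_1}\delta,\qquad N_2(\delta)\ge\frac{c_1}\delta,\qquad N_3(\delta)\ge\frac{c_1}{\delta^2}.\]
\end{theorem}

\section{Conclusions}
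The network dependence proved by \citet{hu2025} for EDM is optimal among fixed recursions. With logarithmically many buffers it can be improved almost to the accelerated one without knowing the network, and the test \eqref{eq:test} describes the remaining loss exactly.

The lower bounds concern guarantees stated in terms of the gap alone. Bounds that use the whole spectrum, such as those of \citet{takezawa2026}, can be smaller on particular graphs. Our model also excludes algorithms that estimate $\delta$ while running, and algorithms that depart from \eqref{eq:faithful} by accumulating large batches. Determining the least number of buffers needed for a given factor remains open.

\appendix
\section{Proof of the Upper Bounds}

\begin{proof}[Proof of Lemma \ref{lem:freq}]
For $|q|\le1$ and $q\ne1$ we have $\re(1-b_jq)^{-1}\ge1/2$, so $\re Z\ge\gamma/2$. Also $(1-q)Z\to\gamma w_0>0$ as $q\to1$. Hence $H$ and $H_1$ have no poles in the closed disc.

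By conjugate symmetry it suffices to take $q=e^{-\mathrm i\omega}$ with $0<\omega\le\pi$. Put $s=|1-q|=2\sin(\omega/2)$ and $r=\sqrt\gamma$. Then
\[\re Z=\frac{s^2+\gamma}2+\frac\gamma2\sum_j\frac{w_j(1-b_j^2)}{(1-b_j)^2+b_js^2},\qquad \im Z=s\cos(\omega/2)\,(1-\gamma Q(s)),\]
where $Q(s)=\sum_jw_jb_j/((1-b_j)^2+b_js^2)$. Since $w_0\ge1/2$, we have $1/(2s^2)\le Q(s)\le1/s^2$ on $(0,\infty)$, and $Q(s)-1/(2s^2)$ is non-increasing. So $\gamma Q(s_0)=1$ for some $s_0\in[r/\sqrt2,r]$, and
\[|1-\gamma Q(s)|\ge\frac\gamma2\left|s_0^{-2}-s^{-2}\right|\ge\frac{|s^2-s_0^2|}{2s^2}.\]
Moreover $\re Z\ge|s^2-s_0^2|/2\ge\sin(\omega/2)|s^2-s_0^2|/(2s)$. Together these give
\begin{equation}\label{eq:Z1}
|Z|\ge\frac{|s^2-s_0^2|}{2s}.
\end{equation}

Let $\mu=1/\tau$ if $\gamma<1$ and $\mu=1/2$ otherwise, so that $\mu\le r/2$. For $j=j(\delta)$ we have $\sqrt\delta/2<2^{-j}\le\sqrt\delta$. Keeping only this term of the sum in $\re Z$ yields
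\begin{equation}\label{eq:Z2}
|Z|\ge\frac\gamma2+\frac{w_{j(\delta)}\sqrt\delta}{20}\ge\frac\mu{20}\qquad\text{for }s\le2r .
\end{equation}
We claim that
\begin{equation}\label{eq:Z3}
\frac{s+r}{s}\left(|s-s_0|+\mu\right)\le88|Z| .
\end{equation}
If $|s-s_0|\ge s_0/2$, then $\mu\le\sqrt2|s-s_0|$ and $s+r\le\sqrt2(s+s_0)$, so \eqref{eq:Z1} suffices. Otherwise $s\le2r$ and $(s+r)/s\le4$, while $|s-s_0|\le2|Z|$ by \eqref{eq:Z1} and $\mu\le20|Z|$ by \eqref{eq:Z2}. This proves the claim.

By \eqref{eq:Z3}, both $|H|$ and $r|H_1|$ are at most $88/(|s-s_0|+\mu)$. For $\gamma\ge1$ they are bounded by a constant, and the lemma follows. For $\gamma<1$ the supremum bounds follow from $r\ge\sqrt\delta$. For the mean-square bounds, use $\mathrm d\omega\le2\,\mathrm ds$ on $\omega\le2\pi/3$, and $s-s_0\ge\sqrt3-1$ on $\omega\ge2\pi/3$. This gives $\int_0^\pi(|s-s_0|+\mu)^{-2}\mathrm d\omega\le4\tau+2$.
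\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cons}]
Project \eqref{eq:ledm} on an eigenvector of $\mb W$ orthogonal to $\mb 1$, with eigenvalue $\ell$, and put $\gamma=1/\ell-1\ge\delta$. The projection of $\mb X^{(0)}$ is zero. Taking generating functions in $q$ shows that the projected iterates are the output of the causal filter
\[-\alpha q\,\psi(q)H(q),\qquad\psi(q)=\frac{1-\beta}{1-\beta q},\]
applied to the projected gradients. On the unit circle, $|\psi|\le\min\{1,2(1-\beta)/|1-q|\}$. Lemma \ref{lem:freq} therefore gives $\|\psi H\|_2^2\le C\tau\theta(\delta)$.

Define a smoothed average by $\tilde{\mb x}^{(0)}=\mb x^{(0)}$ and $\tilde{\mb x}^{(t+1)}=\tilde{\mb x}^{(t)}+\sqrt\delta\,\mb d^{(t)}$, where $\mb d^{(t)}=\bar{\mb x}^{(t)}-\tilde{\mb x}^{(t)}$. Let $\widetilde{\mb X}^{(t)}=\mb 1\tilde{\mb x}^{(t)\top}$ and
\[\mathcal C=\frac1n\sum_{t=0}^T\E\|\bm\Pi\mb X^{(t)}\|_\F^2,\qquad\mathcal D=\sum_{t=0}^T\E\|\mb d^{(t)}\|^2,\qquad\mathcal V=\sum_{t=0}^T\E\|\mb v^{(t)}\|^2 .\]
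These are finite by Assumptions \ref{a:f} and \ref{a:noise}. Split $\mb G^{(t)}$ into four inputs:
\[\big[\mb G^{(t)}-\nabla\mb f(\mb X^{(t)})\big]+\big[\nabla\mb f(\mb X^{(t)})-\nabla\mb f(\widetilde{\mb X}^{(t)})\big]+\big[\nabla\mb f(\widetilde{\mb X}^{(t)})-\nabla\mb f(\mb X^{(0)})\big]+\nabla\mb f(\mb X^{(0)}).\]
We bound the expected squared output of each, summed over $t\le T$ and the eigenvectors and divided by $n\alpha^2$, using causality and Parseval's identity.
\begin{itemize}
\item The first input is a martingale difference sequence. The bound on $\|\psi H\|_2$ gives $C\tau\theta(\delta)\sigma^2T$.
\item The second has total squared norm at most $nL^2(\mathcal C+\mathcal D)$ in expectation. The bound on $\|H\|_\infty$ gives $C\tau^2L^2(\mathcal C+\mathcal D)$.
\item The third starts at zero, and its increments have total squared norm at most $nL^2\delta\mathcal D$ in expectation. The bound on $\|H_1\|_\infty$ gives $C\tau^2L^2\mathcal D$.
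\item The fourth is constant in time. The bound on $\|H_1\|_2$ gives $C\tau\zeta_0^2/\delta$.
\end{itemize}
If $\alpha L\tau\le c$ with $c$ small enough, adding these and absorbing $\mathcal C$ yields
\[\mathcal C\le\mathcal D+C\alpha^2\tau\left(\theta(\delta)\sigma^2T+\zeta_0^2/\delta\right).\]

Finally, $\mb d^{(t+1)}=(1-\sqrt\delta)\mb d^{(t)}-\alpha\bar{\mb m}^{(t)}$. The filter $\psi(q)/(1-(1-\sqrt\delta)q)$ has squared supremum norm at most $1/\delta$ and mean square at most $1/\sqrt\delta$. Its input $\bar{\mb g}^{(t)}$ is $\mb v^{(t)}$ plus a martingale difference of variance at most $\sigma^2/n$. Hence
\[\mathcal D\le2\alpha^2\left(\frac{\mathcal V}\delta+\frac{\sigma^2T}{n\sqrt\delta}\right).\]
Taking $c\le1/2$ ensures $\alpha L\le\sqrt\delta/4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
As in \citet{yu2019} and \citet{hu2025}, let $\mb z^{(t)}=\bar{\mb x}^{(t)}-\frac{\alpha\beta}{1-\beta}\bar{\mb m}^{(t-1)}$, so that $\mb z^{(t+1)}=\mb z^{(t)}-\alpha\bar{\mb g}^{(t)}$. Put
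\[e_t=\frac{L^2}n\sum_i\E\|\mb z^{(t)}-\mb x_i^{(t)}\|^2=L^2\E\|\mb z^{(t)}-\bar{\mb x}^{(t)}\|^2+\frac{L^2}n\E\|\bm\Pi\mb X^{(t)}\|_\F^2 .\]
Smoothness and $\E\|\nabla f(\mb z^{(t)})-\mb v^{(t)}\|^2\le e_t$ give
\[\E f(\mb z^{(t+1)})\le\E f(\mb z^{(t)})-\frac\alpha2\E\|\nabla f(\mb z^{(t)})\|^2-\frac{\alpha(1-\alpha L)}2\E\|\mb v^{(t)}\|^2+\frac\alpha2e_t+\frac{\alpha^2L\sigma^2}{2n}.\]
Summing over $0\le t\le T$, with one extra iteration for the purpose of the analysis, we get
\begin{equation}\label{eq:desc}
\sum_{t=0}^T\E\|\nabla f(\mb z^{(t)})\|^2+\frac34\mathcal V\le\frac{2\Delta}\alpha+\frac{2\alpha L\sigma^2T}n+\sum_{t=0}^Te_t .
\end{equation}
By convexity, $\E\|\bar{\mb m}^{(t)}\|^2\le\beta\E\|\bar{\mb m}^{(t-1)}\|^2+(1-\beta)\E\|\mb v^{(t)}\|^2+(1-\beta)^2\sigma^2/n$. So $\sum_{t<T}\E\|\bar{\mb m}^{(t)}\|^2\le\mathcal V+(1-\beta)\sigma^2T/n$. With $\alpha L\le(1-\beta)/4$ and Lemma \ref{lem:cons}, this gives
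\begin{equation}\label{eq:et}
\sum_{t=0}^Te_t\le\frac3{16}\mathcal V+\frac{2\alpha L\sigma^2T}n+C\alpha^2L^2\tau\left(\theta(\delta)\sigma^2T+\frac{\zeta_0^2}\delta\right).
\end{equation}
By \eqref{eq:desc} and \eqref{eq:et}, each of $\mathcal V$, $\sum_te_t$ and $\sum_t\E\|\nabla f(\mb z^{(t)})\|^2$ is at most $T$ times a bound of the claimed form. Both $\E\|\nabla f(\bar{\mb x}^{(t)})\|^2$ and $\frac1n\sum_i\E\|\nabla f(\mb x_i^{(t)})\|^2$ are at most $2\E\|\nabla f(\mb z^{(t)})\|^2+2e_t$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:upper}]
Since $g$ is non-increasing, $\Sigma\le1/g(1)+\int_0^1\mathrm d\delta/(\delta g(\delta))<\infty$. If $\alpha L\le1/(C_NN(\delta))$, then $\alpha L\le\sqrt\delta$, so $j(\delta)\le J$. As $\delta<4^{1-j(\delta)}$, we obtain $\tau\le2\Sigma N(\delta)$. Theorem \ref{thm:upper} now gives \eqref{eq:attain} for a large enough $C_N$.
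\end{proof}

\section{Proof of the Lemmas for the Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Let $R_t$ and $\bar R_t$ be the Euclidean norms of row $t$ of $\mb P(1-\delta)$ and of $\mb P(1)$. Since $1-\beta^j\le j(1-\beta)$, we have $\bar R_t\le(1-\beta)T^{3/2}$. For a random vector $\mb Y\in\R^n$ write $|\mb Y|_*^2=\E\|\mb Y\|^2/n$. Here $v^{(t)}=\frac1n\sum_i(x_i^{(t)})_+$, and for either criterion Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{t=1}^T(\E v^{(t)})^2\le T\Err\le\alpha^2TB .
\end{equation}

We show by induction that $|\mb X^{(t)}|_*\le T^{-2}/8$ for $t\le T$. This holds for $t=0$. Assume it for all $s<t$. Since $\mb G^{(s)}=\bm\xi^{(s)}+(\mb X^{(s)})_+$, formula \eqref{eq:p} gives $\mb X^{(t)}/\alpha=\bm\Omega+\mb E$, where $\bm\Omega=-\sum_sp_{t,s}(\mb W_\delta)\bm\xi^{(s)}$ and, by the Cauchy--Schwarz inequality,
\[|\mb E|_*\le(R_t+\bar R_t)\,T^{-3/2}/8\le(R_t+1-\beta)/8 .\]
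Each entry of $\bm\Omega$ is a centered Gaussian with variance $\frac{n-1}nR_t^2+\frac1n\bar R_t^2\ge R_t^2/2$. Its positive part has mean at least $R_t/(2\sqrt\pi)\ge R_t/4$. Therefore $\E v^{(t)}/\alpha\ge R_t/4-|\mb E|_*$, and so
\begin{equation}\label{eq:Rt}
R_t\le8\,\E v^{(t)}/\alpha+1-\beta .
\end{equation}
By \eqref{eq:jensen} and \eqref{eq:Rt},
\[|\mb X^{(t)}|_*\le2\alpha(R_t+\bar R_t)\le2\alpha\left(8\sqrt{TB}+1+T^{3/2}\right).\]
This is at most $T^{-2}/8$ for $\alpha\le\alpha_0(T,B)$, which closes the induction. Squaring \eqref{eq:Rt}, summing and using \eqref{eq:jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
The power series $4y/(1+y)^2$ has a compositional inverse with zero constant term. Applying that inverse to the nilpotent matrix $\mb A$ gives a real nilpotent $\mb B$ with $\mb A=4\mb B(\mb I+\mb B)^{-2}$. Then
\[(\mb I-e^{\mathrm i\vartheta}\mb B)(\mb I-e^{-\mathrm i\vartheta}\mb B)=(\mb I+\mb B)^2\left(\mb I-\cos^2(\vartheta/2)\mb A\right),\]
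and the expansion of the Poisson kernel yields
\[\left(\mb I-\cos^2(\vartheta/2)\mb A\right)^{-1}=\sum_{j\in\mathbb Z}e^{\mathrm ij\vartheta}\,\mb B^{|j|}(\mb I+\mb B)(\mb I-\mb B)^{-1}.\]
So $\mathcal K$ consists of the functions $\mb p(\vartheta)=\sum_{j\in\mathbb Z}\mb c_{|j|}e^{\mathrm ij\vartheta}$, where $\mb c$ ranges over
\[\mathcal S=\left\{(\mb C\mb B^j\mb s)_{j\ge0}:\mb s\in\R^D\right\}.\]
Give $\mathcal S$ the norm $\|\mb c\|^2=\sum_{j\ge0}\|\mb c_j\|^2$. By Parseval's identity, $\mb p\mapsto\mb c$ is a contraction.

The left shift $\mathcal B$ maps $\mathcal S$ into itself and is nilpotent there, so $\tr\mathcal B^j=0$ for $j\ge1$. For $E_\vartheta\mb c=\sum_{j\ge0}\mb c_je^{\mathrm ij\vartheta}$ we have
\[\|E_\vartheta\mb c\|^2=\|\mb c\|^2+2\sum_{j\ge1}\cos(j\vartheta)\langle\mb c,\mathcal B^j\mb c\rangle .\]
Summing over an orthonormal basis of $\mathcal S$ shows that $E_\vartheta$ has squared Hilbert--Schmidt norm $\dim\mathcal S\le D$. Since $\mb p(\vartheta)=2\re E_\vartheta\mb c-\mb c_0$, the map $\mb p\mapsto\mb p(\vartheta)$ has Hilbert--Schmidt norm at most $3\sqrt D$.
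\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scales}]
Write $b=1-\beta$. Let $\Lambda_1\ge\Lambda_2\ge\dots$ be the eigenvalues of the form $\|\mb p(0)\|^2$ on $\mathcal K$. By Lemma \ref{lem:trace},
\begin{equation}\label{eq:budget}
\sum_k\Lambda_k\le\kappa T .
\end{equation}
Fix $r\in[r_0,r_1]$ and put $\epsilon=\epsilon_r$. Let $\Gamma_1\ge\Gamma_2\ge\dots$ be the eigenvalues of
\[\mb Q=\frac1\pi\int_{\epsilon/\kappa}^\pi\frac{\mb P(1-\delta_\vartheta)^\top\mb P(1-\delta_\vartheta)}{\theta(\delta_\vartheta)}\,\mathrm d\vartheta,\qquad\delta_\vartheta=\sin^2(\vartheta/2).\]
On this range $\delta_\vartheta\ge(\vartheta/\pi)^2\ge\epsilon^4$, so $N(\delta_\vartheta)\le\pi g(\epsilon^4)/\vartheta$. The hypothesis gives
\begin{equation}\label{eq:trQ}
\sum_k\Gamma_k\le C_0T\,g(\epsilon^4)\ln(\pi\kappa/\epsilon)\le2^{r+1}C_0T\,g(\epsilon^4).
\end{equation}

Let $I_r$ be the set of integers in $[\epsilon T,\sqrt\epsilon\,T)$. Fix $k\in I_r$ and put $\omega=k/T$, so that $a\le\epsilon\le\omega<1/4$. We construct a $k$-dimensional subspace of $\mathcal K$ on which $\|\mb p(0)\|$ is large.

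\emph{Step 1: slowly varying trajectories.} Let $\mathcal X\subset\R^T$ consist of the vectors whose discrete Fourier frequencies $2\pi j/T$ satisfy $|j|\le2k$ and whose last two entries vanish. Then $\dim\mathcal X\ge4k-1\ge3k$. On $\mathcal X$, the matrices $\mb S$ and $\mb S^2$ agree with the cyclic shift and its square. For $\mb x\in\mathcal X$ and $\mb u=\mb P(1)^{-1}\mb x$, formula \eqref{eq:P1} therefore gives
\[\|\mb u\|\le\left(4\pi\omega+(4\pi\omega)^2/b+a\right)\|\mb x\|\le C\omega\max\{1,\omega/b\}\|\mb x\| .\]
Set $\mb p(\vartheta)=\mb P(1-\delta_\vartheta)\mb u$. Then $\mb p\in\mathcal K$ and $\mb p(0)=\mb x$, so the linear map $\mb x\mapsto\mb p$ is injective.

\emph{Step 2: removing the smallest gaps.} By Lemma \ref{lem:trace}, the form $\frac1\pi\int_0^{\omega/\kappa}\|\mb p(\vartheta)\|^2\mathrm d\vartheta$ has trace at most $k/\pi$ on $\mathcal K$. Fewer than $k$ of its eigenvalues exceed $1/2$. Thus fewer than $k$ linear conditions on $\mb x$ ensure that
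\[\|\mb p\|_{\mathcal K}^2\le\frac2\pi\int_{\omega/\kappa}^\pi\|\mb p(\vartheta)\|^2\mathrm d\vartheta .\]

\emph{Step 3: the remaining gaps.} Another $k-1$ linear conditions ensure $\mb u^\top\mb Q\mb u\le\Gamma_k\|\mb u\|^2$. For $\vartheta\ge\omega/\kappa$ we have $\theta(\delta_\vartheta)\le\pi^2\kappa^2\min\{1,b^2/\omega^2\}$. On a subspace of dimension at least $k$, the three steps give
\[\|\mb p\|_{\mathcal K}^2\le2\pi^2\kappa^2\min\{1,b^2/\omega^2\}\,\Gamma_k\|\mb u\|^2\le C\kappa^2\omega^2\,\Gamma_k\|\mb p(0)\|^2 .\]
By the Courant--Fischer theorem, $\sqrt{\Lambda_k\Gamma_k}\ge cT/(\kappa k)$.

\emph{Step 4: summation.} Since $\epsilon T\ge1$ and $\epsilon\le1/16$, we have $\sum_{k\in I_r}1/k\ge\ln(1/(2\sqrt\epsilon))\ge2^r/4$. The Cauchy--Schwarz inequality and \eqref{eq:trQ} yield
\[\sum_{k\in I_r}\Lambda_k\ge\frac{\big(\sum_{k\in I_r}\sqrt{\Lambda_k\Gamma_k}\big)^2}{\sum_k\Gamma_k}\ge\frac{c\,T\,2^r}{\kappa^2C_0\,g(\epsilon_r^4)} .\]
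The sequence $\Lambda_k$ does not depend on $r$, and the sets $I_r$ are disjoint because $\sqrt{\epsilon_r}=\epsilon_{r-1}$. Summing over $r$ and applying \eqref{eq:budget} proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:untuned}}
\begin{proof}
Sufficiency is Corollary \ref{cor:upper}. For necessity, suppose that a faithful untuned method attains $N$. Fix $r_1\ge r_0$ and put
\[T=\lceil1/\epsilon_{r_1}\rceil,\qquad B=2C_NN(\epsilon_{r_1}^4),\qquad L=\sigma=d=1 .\]
Choose $\alpha\le\min\{\alpha_0(T,B),1/B\}$ so small that $4\alpha\le1-\beta$, and then choose $n\ge\alpha^{-3}$. These choices determine one matrix polynomial $\mb P$, which is the same on every $\mb W_\delta$ because the method is untuned.

For $\delta\in[\epsilon_{r_1}^4,1)$ the step size is admissible, since $N$ is non-increasing. Also $1/(\alpha n)\le\alpha^2\le(1-\beta)^2\le\theta(\delta)$. On the instance of Lemma \ref{lem:reduce}, the guarantee \eqref{eq:attain} therefore gives
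\[\Err\le2C_N\alpha^2\theta(\delta)N(\delta)\le\alpha^2B .\]
That lemma yields $\|\mb P(1-\delta)\|_\F^2\le258\,C_NT\theta(\delta)N(\delta)$. By Lemma \ref{lem:scales}, $\sum_{r=r_0}^{r_1}2^r/g(\epsilon_r^4)\le C\,C_NK^3$. This bound does not depend on $r_1$, so the infinite series converges. Since $\epsilon_r^4=\exp(-2^{r+2})$ and $g\ge1$ is non-increasing,
\[\int_0^1\frac{\mathrm d\delta}{\delta^{3/2}N(\delta)}=\int_0^\infty\frac{\mathrm dy}{g(e^{-y})}\le2^{r_0+2}+\sum_{r\ge r_0}\frac{2^{r+2}}{g(\epsilon_r^4)}<\infty .\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Take $L=1$. Implicit constants in this proof may depend on the recursion.

\emph{Step 1: the roots near one.} For a fixed recursion, $p_{t,s}(1-\delta)=h_{t-s}(\delta)$ depends on $t-s$ only. By Cramer's rule,
\[\sum_{t\ge1}h_t(\delta)z^{-t}=\frac{\mathsf P(z,\delta)}{\mathsf Q(z,\delta)},\]
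where $\mathsf P,\mathsf Q\in\R[z,\delta]$, $\mathsf Q$ is monic in $z$, and $\deg_z\mathsf P<\deg_z\mathsf Q$. These properties survive the cancellation of common factors, so we take $\mathsf P$ and $\mathsf Q$ coprime. Their resultant is then a non-zero polynomial in $\delta$, so they have no common root for small $\delta>0$.

Faithfulness gives $h_t(0)=1-\beta^t$. So at $\delta=0$ the quotient has a simple pole of residue one at $z=1$, and a pole at $\beta$ if $\beta\ne0$. For some $k\ge1$ we can therefore write
\[\mathsf Q(z,0)=(z-1)^k\mathsf V_0(z),\quad\mathsf P(z,0)=(z-1)^{k-1}\mathsf P_0(z),\quad\mathsf P_0(1)=\mathsf V_0(1)\ne0,\quad\beta\mathsf V_0(\beta)=0 .\]
For $(\delta,a)$ near the origin, factor $\mathsf Q-a\mathsf P=\mathsf U\mathsf V$, where the monic polynomial $\mathsf U$ has the $k$ roots $z_1,\dots,z_k$ near one. The power sums of these roots are contour integrals, so the coefficients of $\mathsf U$ and $\mathsf V$ are real analytic in $(\delta,a)$. At $\delta=0$, one of the roots is $1+a+\mathcal O(a^2)$ and the others equal one. Hence $\varrho(\delta,a)=\sum_j(1-z_j)$ satisfies
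\begin{equation}\label{eq:rho}
|\varrho(\delta,a)+a|\le C_2(a^2+\delta)
\end{equation}
for some $C_2>0$ and all small $a,\delta\ge0$.

\emph{Step 2: the step size.} Put $a=2C_2\delta$. For small $\delta$, \eqref{eq:rho} gives $\varrho(\delta,a)<0$, so $\mathsf Q-a\mathsf P$ has a root of modulus greater than one. It is not a root of $\mathsf P$. Take $\alpha=2a$, $\sigma=0$, $n=4$ and
\[f_1(x)=-\tfrac14x^2+x,\qquad f_2(x)=-\tfrac14x^2-x,\qquad f_3(x)=f_4(x)=\tfrac12x^2 .\]
By induction, $\mb X^{(t)}=y_t(1,-1,0,0)^\top$, and
\[\sum_ty_tz^{-t}=-\frac{\alpha\,\mathsf P}{\mathsf Q-a\mathsf P}\cdot\frac z{z-1}.\]
Thus $\limsup_t|y_t|^{1/t}>1$. In particular, $\iota_T=|y_T|-\max_{t<T}|y_t|$ is unbounded above.

For $T$ with $\iota_T>0$, add $\frac12(|x|-|y_T|+\iota_T)_+^2$ to $f_1$ and $\frac12(|x|-|y_T|)_+^2$ to $f_2$. The iterates up to time $T$ do not change. Assumption \ref{a:f} now holds, with $\Delta=0$ and $\zeta_0^2=1/2$. At time $T$ we have $|v^{(T)}|=\iota_T/4$ and $|f'(x_1^{(T)})|\ge\iota_T/4$. So $T\Err$ is unbounded over these instances, for either criterion, which is incompatible with \eqref{eq:three}. This step size is therefore not admissible, that is, $N_1(\delta)>1/(4C_2\delta)$.

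\emph{Step 3: reduction of the other two terms.} Fix a small $\delta$ and any $T$. On the instance of Lemma \ref{lem:reduce}, take $\alpha$ small and then $n$ large, so that \eqref{eq:three} gives $\Err\le\alpha^2(N_2(\delta)+1)$. The lemma bounds $\frac1T\sum_{t\le T}\sum_{j\le t}h_j^2$. Letting $T\to\infty$, we obtain
\begin{equation}\label{eq:h}
\|h\|^2\le128N_2(\delta)+130,
\end{equation}
where $\|\cdot\|$ is the $\ell^2$ norm of a sequence indexed by $t\ge1$.

Next let $\chi_t=\sum_{j<t}h_j$. Take $n=2$, $\sigma=0$, $f_1=\frac12x^2+x$ and $f_2=\frac14x^2-x$, so that $\Delta=0$ and $\zeta_0=1$. As $\alpha\to0$ we have $\mb X^{(t)}/\alpha\to-\chi_{t+1}(1,-1)^\top$. Hence $|v^{(t)}|/\alpha\to|\chi_{t+1}|/4$ and $|f'(x_i^{(t)})|/\alpha\to3|\chi_{t+1}|/4$. Applying \eqref{eq:three} and then letting $T\to\infty$ gives
\begin{equation}\label{eq:chi}
\|\chi\|^2\le16N_3(\delta).
\end{equation}

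\emph{Step 4: a trace bound.} Set $a=0$ and let $\mathcal B$ be the left shift. Since $h\in\ell^2$ and there is no cancellation, all roots of $\mathsf Q$ lie in the open unit disc. Thus $\mathcal U=\ker\mathsf U(\mathcal B)$ is a $k$-dimensional subspace of $\ell^2$, on which $\mathcal B$ has characteristic polynomial $\mathsf U$. The quadratic form
\[2\langle y,(I-\mathcal B)y\rangle=y_1^2+\|(I-\mathcal B)y\|^2\]
is non-negative, and its trace on $\mathcal U$ is $2\varrho(\delta,0)\le2C_2\delta$. Consequently
\begin{equation}\label{eq:acc}
y_1^2+\|(I-\mathcal B)y\|^2\le2C_2\delta\|y\|^2\qquad\text{for all }y\in\mathcal U .
\end{equation}

We have $\mathsf Q(\mathcal B)h=0$ and $(\mathcal B-I)\chi=h$. So $\mathsf Q(\mathcal B)\chi$ is a constant sequence in $\ell^2$, and hence zero. Therefore both $y=\mathsf V(\mathcal B)\chi$ and $y'=(\mathcal B-I)y=\mathsf V(\mathcal B)h$ belong to $\mathcal U$. Applying \eqref{eq:acc} to $y'$ and then to $y$ gives
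\[(y'_1)^2\le2C_2\delta\|y'\|^2\le(2C_2\delta)^2\|y\|^2 .\]
As $\delta\to0$, $y_1'\to\mathsf V_0(1)-\beta\mathsf V_0(\beta)=\mathsf V_0(1)\ne0$, and the operator norm of $\mathsf V(\mathcal B)$ stays bounded. Hence $\|h\|^2=\Omega(1/\delta)$ and $\|\chi\|^2=\Omega(1/\delta^2)$. Together with \eqref{eq:h} and \eqref{eq:chi}, this proves the bounds on $N_2$ and $N_3$.
\end{proof}

\end{document}
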